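# On the Number of Less Noisy Observations Needed for Equally Good Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let a finite-alphabet observation $W$ be less noisy than another, $V$, in the sense of mutual information. For any fixed collection of conditionally independent features, replacing each $V$ by $k$ independent looks at the corresponding $W$ is shown to multiply the Bayes probability of faulty categorization by at most $1+3/k$. The bound does not depend on the prior, the alphabets, or the numbers of features and categories. Conversely, if $W$ is not less noisy than $V$, there is a compound two-category problem in which $V$ is almost infallible and $W$ is almost useless. For arbitrary losses in $[0,1]$ and $n$ adaptively chosen $m$-valued features, an expected number $O(mn^{3/2}/\epsilon)$ of less noisy looks reproduces the risk within $\epsilon$. Both $1/k$ and $mn^{3/2}/\epsilon$ are the exact worst-case orders.

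**Index Terms**—Mutual information, Bayes risk, less noisy channels, comparison of experiments, feature selection, sequential sampling.

## I. Introduction and Motivation

Mutual information is the usual measure of how much an observation tells about an unknown parameter, and it is routinely used to choose between features. A decisionmaker, however, is judged by risk. Kanaya and Nakagawa [1] connected the two quantities by identifying the least mutual information compatible with a prescribed Bayes risk. Their direct theorem lets the decisionmaker design the observation channel. They acknowledged that in practice the channel must be selected from those available. This leaves open the question on which feature selection depends: if one given observation carries more mutual information than another, what is guaranteed about the decisions?

Superiority in every decision problem is too much to ask. By Blackwell's theorem [2], it holds only if the second observation is a garbling of the first. Even the *less noisy* relation of Körner and Marton [3], which requires more information about every aspect of the parameter, is strictly weaker. That relation has a concavity characterization [4] and a $\chi^2$ characterization [5], and it is preserved by products [6]. It therefore orders mean-square errors, a fact exploited in [7]. Through the Cover–Hart inequality [8], it orders error probabilities up to a factor of two. Other comparisons bound information in terms of risk [9], or count the samples needed for Blackwell dominance as the sample size tends to infinity [10], [11].

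We ask how often the more informative observation must be repeated to close the remaining gap. First we define a basic function that compares two observations by mutual information, and we express it through unbiased estimators. Then we prove a decisionmaking theorem and its converse. For features fixed in advance, the former reduces the factor two to $1+3/k$ with $k$ looks per feature. The latter shows that without the less noisy relation no finite factor holds uniformly over compound problems. Together they determine for every pair of finite channels, up to a factor depending only on the tolerance, how many looks at one are worth a look at the other in compound categorization. A last theorem finds the worst-case number of looks, up to an absolute constant, for arbitrary bounded losses and adaptively chosen features. To our knowledge these three theorems are new, apart from the factor two and a special case noted after Theorem 5.

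## II. Definition of the Basic Function and Its Properties

All alphabets are finite and logarithms are natural. An unknown parameter $S$ takes values in $\Theta$. Observations $X$ and $Y$ are obtained from it through stochastic matrices $W:\Theta\to\mathcal X$ and $V:\Theta\to\mathcal Y$. For a prior $P$, we write $I(P,W)$ for the mutual information of $S$ and $X$. Given a loss $\rho:\Theta\times\mathcal A\to[0,\infty)$, we write $r(P,W)$ for the Bayes risk. A subscript $\theta$ denotes conditioning on $S=\theta$.

A *look* at $W$ is a draw from $W(\cdot|\theta)$. Distinct looks are always conditionally independent given $\theta$. The matrix $W^k$ describes $k$ looks at the same parameter. The matrix $W^{\otimes n}:\Theta^n\to\mathcal X^n$ describes one look at each of $n$ parameters.

*Definition 1:* The basic function $\eta(W,V)$ is the least $\eta\ge0$ such that

$$I(U;Y)\le \eta\, I(U;X)\tag{1}$$

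for every prior and every Markov chain $U\to S\to(X,Y)$. It is infinite if there is no such $\eta$.

Thus $W$ is less noisy than $V$ exactly when $\eta(W,V)\le1$. We begin with a known lemma [4], [5], whose short proof we include.

*Lemma 1:* We have $\eta(W,V)\le\eta$ if and only if, for every strictly positive prior and every function $h$ with $Eh(S)=0$,

$$E\big[E[h(S)|Y]^2\big]\le\eta\,E\big[E[h(S)|X]^2\big].\tag{2}$$

*Proof:* If $P_u$ is the distribution of $S$ given $U=u$, then
$$I(U;X)=I(P,W)-\sum_u\Pr[U=u]\,I(P_u,W).$$
Hence (1) says that the continuous function $\eta I(\cdot,W)-I(\cdot,V)$ is concave. At a strictly positive $P$, the second derivative of $I(P(1+th),W)$ at $t=0$ equals $-E[E[h(S)|X]^2]$. So (2) is the second-derivative criterion for this concavity. ∎

The next theorem removes the prior from the comparison. Its first step is the duality used by Barankin [12] for locally best estimators. What we need in addition is one estimator that serves all $\theta$.

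*Theorem 1:* We have $\eta(W,V)\le1$ if and only if to every $f:\mathcal Y\to\mathbb R$ there corresponds $g:\mathcal X\to\mathbb R$ such that

$$E_\theta g(X)=E_\theta f(Y),\qquad \operatorname{Var}_\theta g(X)\le\operatorname{Var}_\theta f(Y),\qquad\forall\theta\in\Theta.\tag{3}$$

*Proof:* Assume $\eta(W,V)\le1$, and fix a strictly positive prior $P$. For $h$ of mean zero, (2) and the Cauchy–Schwarz inequality give
$$\big(E[h(S)f(Y)]\big)^2\le E\big[E[h(S)|X]^2\big]\operatorname{Var}f(Y).$$
Thus $E[h(S)|X]\mapsto E[h(S)f(Y)]$ is a well-defined linear functional, of squared norm at most $\operatorname{Var}f$, on a space of mean-zero functions of $X$. Let $g_0$ be the element of that space which represents it, and put $g=g_0+Ef$.

Then $E[hg]=E[hf]$ for all $h$, so $E_\theta g=E_\theta f$ for all $\theta$. Call such a $g$ unbiased. Also $\operatorname{Var}g\le\operatorname{Var}f$. Subtracting the variance of the common conditional mean gives

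$$\sum_\theta P(\theta)\big(\operatorname{Var}_\theta g-\operatorname{Var}_\theta f\big)\le0.\tag{4}$$

Let $\mathcal C$ be the set of $z\in\mathbb R^\Theta$ for which some unbiased $g$ satisfies $z_\theta\ge\operatorname{Var}_\theta g-\operatorname{Var}_\theta f$ for all $\theta$. This set is nonempty, convex, and bounded below. It is closed, because bounds on the variances bound $g$ on every symbol that can occur.

If $0\notin\mathcal C$, there are a vector $P$ and a number $c>0$ with $\sum_\theta P(\theta)z_\theta\ge c$ on $\mathcal C$. Since coordinates may be increased without leaving $\mathcal C$, we have $P\ge0$. Since $\mathcal C$ is bounded below, a small perturbation makes $P$ strictly positive and keeps the sum positive on $\mathcal C$. After normalization this contradicts (4). Hence $0\in\mathcal C$, which is (3).

Conversely, (3) implies $\operatorname{Var}g\le\operatorname{Var}f$ under every prior. For $f=E[h(S)|Y]$ with $Eh=0$, we obtain
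$$Ef^2=E[hf]=E[hg]\le\big(E\big[E[h(S)|X]^2\big]\,Ef^2\big)^{1/2}.$$
This is (2) with $\eta=1$. ∎

Now consider $n$ features, the $j$th being available either as $W_j:\Theta\to\mathcal X_j$ or as $V_j:\Theta\to\mathcal Y_j$. Let $\boldsymbol W$ and $\boldsymbol V$ be the matrices of $\boldsymbol X=(X_1,\dots,X_n)$ and $\boldsymbol Y=(Y_1,\dots,Y_n)$, whose components are conditionally independent given $\theta$.

This setting includes compound problems, in which $\theta=(\theta_1,\dots,\theta_n)$ and feature $j$ depends only on $\theta_j$. Indeed, (1) is unaffected when a channel on $\theta_j$ is regarded as a channel on $\theta$. The prior may make the $\theta_j$ dependent.

*Theorem 2:* Suppose that $\eta(W_j,V_j)\le\eta\le1$ for all $j$. To every $f(\boldsymbol Y)$ there corresponds a function $G$ of $k$ looks at $\boldsymbol W$ such that

$$E_\theta G=E_\theta f,\qquad\operatorname{Var}_\theta G\le\frac{\eta}{k}\operatorname{Var}_\theta f,\qquad\forall\theta\in\Theta.\tag{5}$$

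*Proof:* Independently for each $j$, let $\tilde X_j$ equal $X_j$ with probability $\eta$ and an erasure symbol otherwise. Since $I(U;\tilde X_j)=\eta I(U;X_j)$, the observation $\tilde X_j$ is less noisy than $Y_j$. Put $Z_j=(\tilde X_1,\dots,\tilde X_{j-1},Y_{j+1},\dots,Y_n)$. Conditioning on $Z_j$ changes only the distribution of $(U,S)$, so
$$I(U;Y_j,Z_j)\le I(U;\tilde X_j,Z_j).$$
Chaining these inequalities, as in [6], shows that $\tilde{\boldsymbol X}$ is less noisy than $\boldsymbol Y$.

Let $\tilde g(\tilde{\boldsymbol X})$ be supplied by Theorem 1. Put $g(\boldsymbol X)=E[\tilde g|\boldsymbol X]$, which is unbiased and does not depend on $\theta$. For fixed $\theta$, let $g=\sum_{J\subset\{1,\dots,n\}}g_J$ be its orthogonal Hoeffding decomposition in the independent variables $X_j$ [13]. Conditioning on $\tilde{\boldsymbol X}$ retains exactly the terms in which no coordinate is erased. Therefore
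$$\operatorname{Var}_\theta E_\theta[g|\tilde{\boldsymbol X}]=\sum_{J\ne\emptyset}\eta^{|J|}E_\theta g_J^2\le\eta\operatorname{Var}_\theta g.$$
It follows that
$$\operatorname{Var}_\theta g=\operatorname{Cov}_\theta\big(\tilde g,E_\theta[g|\tilde{\boldsymbol X}]\big)\le\big(\eta\operatorname{Var}_\theta f\,\operatorname{Var}_\theta g\big)^{1/2}.$$
Hence $\operatorname{Var}_\theta g\le\eta\operatorname{Var}_\theta f$. Take $G$ to be the average of $g$ over the $k$ looks. ∎

## III. Main Theorems

By Theorem 2 we can estimate without bias the probability that a rule based on $\boldsymbol V$ takes any given action. The estimates may be negative and need not sum to one, so they do not yet define a decision. Two preliminary lemmas turn them into one. The first uses a fixed sample and the second samples sequentially.

*Lemma 2:* For every finite $\mathcal A$ and $0\le v\le1$ there is a map $\phi$ from $\mathbb R^{\mathcal A}$ to the distributions on $\mathcal A$ with the following property. If $p$ is a distribution and $G$ is a random vector with
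$$EG_\alpha=p_\alpha,\qquad \operatorname{Var}G_\alpha\le v\,p_\alpha(1-p_\alpha),\qquad\forall\alpha,$$
then

$$1-E\phi_\alpha(G)\le\min\{2,\,1+3v\}\,(1-p_\alpha),\qquad\forall\alpha.\tag{6}$$

*Proof:* We construct weights $A_\alpha\ge0$, each a function of $G_\alpha$, with $EA_\alpha\le p_\alpha$. Put $\phi_\alpha=A_\alpha/\sum_\beta A_\beta$, taking $\phi$ uniform if the sum vanishes. The Cauchy–Schwarz inequality gives

$$\big(E\sqrt{A_\alpha}\big)^2\le E\phi_\alpha\cdot E\sum_\beta A_\beta\le E\phi_\alpha.\tag{7}$$

We may therefore treat each coordinate separately, and we drop the subscript.

If $v\ge1/3$, take $A=G^2$. Then $EA\le p$, and (7) gives $E\phi\ge p^2\ge1-2(1-p)$.

If $v<1/3$, put $s=v/3$, $Z=(G-s)/(1-s)$, and $A=\max\{Z,0\}$. The mean and variance of $Z$ satisfy
$$\mu=\frac{p-s}{1-s}\le p,\qquad\sigma^2\le\frac{vp(1-p)}{(1-s)^2}\le4p(p-\mu),$$
where the last inequality uses $v\le4s(1-s)$. Hence
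$$EA=\tfrac12(\mu+E|Z|)\le\tfrac12\big(\mu+\sqrt{\mu^2+\sigma^2}\big)\le p.$$

For $p\le v$, inequality (6) holds because $(1+3v)(1-p)\ge1$. For $p>v$ we have $\mu>0$ and $p/(p-s)\le3/2$. Hölder's inequality gives
$$\mu^3\le(EA)^3\le(E\sqrt A)^2\,EA^2\le(E\sqrt A)^2(\mu^2+\sigma^2).$$
By (7), $E\phi\ge\mu-\sigma^2/\mu$. Consequently
$$1-E\phi\le\frac{1-p}{1-s}\Big(1+\frac{vp}{p-s}\Big)\le\frac{1+3v/2}{1-v/3}(1-p)\le(1+3v)(1-p).\qquad∎$$

The second lemma is an approximate counterpart of the Bernoulli factory problem [14]. Its choice of a random term of a telescoping series follows randomized multilevel estimation [15].

*Lemma 3:* Let $\eta(W,V)\le1$, $|\mathcal Y|\le m$, and $0<\gamma\le1/2$. There is a sequential procedure which, for every $\theta$, takes at most $150m/\gamma$ looks at $W$ on average and produces a symbol whose distribution $\tilde p$ satisfies

$$\sum_y\sqrt{\tilde p_y\,V(y|\theta)}\ge\sqrt{1-\gamma^2}.\tag{8}$$

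*Proof:* By adding impossible symbols, assume $|\mathcal Y|=m$. Put $p_y=V(y|\theta)$, $k=5m/\gamma$, and $N_j=\lceil k2^{j/2}\rceil$ for $j\ge0$. By Theorem 1, $N_j$ looks give estimates $G_{j,y}$ with mean $p_y$ and variance at most $p_y/N_j$.

Let $\chi(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-1/2$ for $x\ge1$. Define
$$F(x)=\chi(mx)/m,\qquad B(x)=2\chi(x)-4\chi(x/2).$$
Then $0\le F(x)\le|x|$, and $F'$ is $m$-Lipschitz. The function $B$ rises from $0$ to $1$ on $[0,2]$ and is constant on either side, and $B'$ is $1$-Lipschitz. Telescoping the functions $\chi(2^jmx)/(2^jm)$ gives

$$x=F(x)+\sum_{j\ge1}\frac{B(2^jmx)}{2^{j+1}m},\qquad x\ge0.\tag{9}$$

The procedure repeats the following trial, with fresh looks, until a symbol is produced.

- With probability $4/5$, compute the estimates $G_{0,y}$. Let $\Omega$ be the event $\sum_yF(G_{0,y})\le2$. If $\Omega$ occurs, produce $y$ with probability $F(G_{0,y})/2$.
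- With probability $2^{-j}/5$, $j\ge1$, choose $y$ uniformly, compute $G_{j,y}$, and produce $y$ with probability $B(2^jmG_{j,y})$.

A trial produces $y$ with probability $2u_y/5$, where

$$u_y=E_\theta[F(G_{0,y});\Omega]+\sum_{j\ge1}\frac{E_\theta B(2^jmG_{j,y})}{2^{j+1}m}.\tag{10}$$

If $p_y=0$, its estimates vanish almost surely and $u_y=0$, so we discard such symbols. Put $\|e\|_*=(\sum_ye_y^2/p_y)^{1/2}$. We compare (10) with (9) at $x=p_y$. There are three errors.

First, let $\xi=\|G_0-p\|_*^2$, so that $E_\theta\xi\le m/k$. Since
$$\sum_yF(G_{0,y})\le\|F(G_0)\|_*\le1+\sqrt\xi,$$
failure of $\Omega$ implies $\xi>1$. Restricting to $\Omega$ therefore causes an error of norm at most $E_\theta[1+\sqrt\xi;\,\xi>1]\le2m/k$.

Second, unbiasedness and Taylor's formula give $|E_\theta F(G_{0,y})-F(p_y)|\le mp_y/(2k)$. This error has norm at most $m/(2k)$.

Third, put $z=mp_y$ and consider the $j$th term of the series. If $2^jz\le4$, Taylor's formula bounds its error by $2^{j/2}z/(4k)$. If $2^jz>4$, both values of $B$ equal one unless $G_{j,y}<p_y/2$. Chebyshev's inequality then bounds the error by $2^{1-3j/2}/(zk)$. The two geometric sums total at most
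$$\frac{\sqrt z}{k}\left(\frac{1}{2(1-2^{-1/2})}+\frac{1}{4(1-2^{-3/2})}\right)\le\frac{5\sqrt{mp_y}}{2k}.$$
This error has norm at most $5m/(2k)$.

Adding the three bounds, we obtain
$$\|\sqrt u-\sqrt p\|_2\le\|u-p\|_*\le5m/k=\gamma.$$
The output distribution is $u/\sum_yu_y$. So the left side of (8) is the cosine of the angle between $\sqrt u$ and the unit vector $\sqrt p$. The sine of this angle is at most $\gamma$, which proves (8).

Finally, $\sum_yu_y\ge(1-\gamma)^2\ge1/4$, so a trial succeeds with probability at least $1/10$. Its expected number of looks is at most
$$2k\Big(\frac45+\frac15\sum_{j\ge1}2^{-j/2}\Big)\le3k.$$
Wald's identity bounds the expected total by $30k=150m/\gamma$. ∎

We call $\rho$ a *categorization loss* if $\rho(\theta,\alpha)=\lambda(\theta)\mathbf 1\{\alpha\ne\tau(\theta)\}$ for some $\tau:\Theta\to\mathcal A$ and $\lambda\ge0$. Every two-action loss with $\min_\alpha\rho(\theta,\alpha)=0$ for all $\theta$ has this form. For a general loss we define its *width*
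$$w(\rho)=\max_\theta\sum_\alpha\Big(\max_\beta\rho(\theta,\beta)-\rho(\theta,\alpha)\Big).$$
It is at most $|\mathcal A|-1$ when $0\le\rho\le1$.

*Theorem 3 (Decisionmaking Theorem):* Let $n$ conditionally independent features be fixed, with $\eta(W_j,V_j)\le\eta\le1$ for all $j$. To every decision function $\psi(\boldsymbol Y)$ and every $k\ge1$ there corresponds a randomized decision function $\psi'$ of $k$ looks at $\boldsymbol W$ such that

$$\Pr\nolimits_\theta[\psi'\ne\alpha]\le\min\Big\{2,\,1+\frac{3\eta}{k}\Big\}\Pr\nolimits_\theta[\psi\ne\alpha],\qquad\forall\theta,\ \forall\alpha.\tag{11}$$

Consequently, for every prior and every categorization loss,

$$r(P,\boldsymbol W^k)\le\min\Big\{2,\,1+\frac{3\eta}{k}\Big\}\,r(P,\boldsymbol V).\tag{12}$$

For every prior and every loss,

$$r(P,\boldsymbol W^k)\le r(P,\boldsymbol V)+\frac{3\eta\,w(\rho)}{k}.\tag{13}$$

*Proof:* Put $p_\alpha=\Pr_\theta[\psi=\alpha]$. Theorem 2, applied to each indicator $\mathbf 1\{\psi=\alpha\}$, gives estimates satisfying the hypothesis of Lemma 2 with $v=\eta/k$. Let $\psi'$ take action $\alpha$ with probability $\phi_\alpha(G)$. Neither $G$ nor $\phi$ involves $\theta$, and (11) follows from (6). Setting $\alpha=\tau(\theta)$ and taking $\psi$ to be a Bayes rule gives (12).

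With $p'_\alpha=\Pr_\theta[\psi'=\alpha]$, inequality (11) also gives $p_\alpha-p'_\alpha\le3\eta/k$. Hence
$$\sum_\alpha(p'_\alpha-p_\alpha)\rho(\theta,\alpha)=\sum_\alpha(p_\alpha-p'_\alpha)\Big(\max_\beta\rho(\theta,\beta)-\rho(\theta,\alpha)\Big)\le\frac{3\eta\,w(\rho)}{k},$$
which proves (13). ∎

The rule $\psi'$ is built from $\psi$ without reference to the prior or the loss. The construction can be applied to each component of a compound rule, using the same looks. Thus (12) and (13) also hold for the expected average loss in $n$ possibly dependent problems, with $w(\rho)$ the width of one component.

The order $\eta/k$ cannot be improved. Let $\Theta=\{\pm1\}$, let $V$ reverse the sign with probability $(1-\delta)/2$, and let $W$ reveal $\theta$ with probability $\beta$ and erase it otherwise. For any prior with mean $\mu\in(-1,1)$,
$$\operatorname{Var}E[S|Y]=\frac{\delta^2(1-\mu^2)^2}{1-\delta^2\mu^2}\le\delta^2\operatorname{Var}S,\qquad\operatorname{Var}E[S|X]=\beta\operatorname{Var}S.$$
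For $0<\eta\le1$, take $\delta=\eta/(2k)$ and $\beta=\eta/(4k^2)$. Lemma 1 gives $\eta(W,V)\le\eta$. Under the uniform prior, the ratio of the two error probabilities is
$$\frac{(1-\beta)^k}{1-\delta}\ge1+\frac{\eta}{4k}.$$

Next we show that the information condition is necessary.

*Theorem 4 (Converse Theorem):* If $\eta(W,V)>1$, then for every $\epsilon>0$ there are an integer $n$, a prior $Q$ on $\Theta^n$, and a map $\tau:\Theta^n\to\{0,1\}$ such that, under the loss $\mathbf 1\{\alpha\ne\tau(\boldsymbol\theta)\}$,
$$r(Q,V^{\otimes n})\le\epsilon,\qquad r(Q,W^{\otimes n})\ge\tfrac12-\epsilon.$$

*Proof:* By Lemma 1 there are a prior $P$ and a mean-zero function $h$, scaled so that $|h|\le1$, for which $f=E[h(S)|Y]$ and $g=E[h(S)|X]$ satisfy
$$a\triangleq Ef^2>b\triangleq Eg^2.$$
Fix $c\in(b,a)$. For an integer $\ell$, put $N=\lceil c^{-\ell}\rceil$ and $n=\ell N$. Define two distributions on $\Theta^\ell$:
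$$Q_0=P^{\otimes\ell},\qquad Q_1=P^{\otimes\ell}\cdot\Big(1+\prod_{i=1}^\ell h(\theta_i)\Big).$$
The prior $Q$ draws a fair bit $Z$ and then $N$ independent blocks from $Q_Z$.

The likelihood ratio of a block observed through $W$ is $1+\prod_ig(x_i)$. The $\chi^2$ divergence of the distribution of $\boldsymbol X$ given $Z=1$ from that given $Z=0$ is therefore $(1+b^\ell)^N-1$. This tends to zero as $\ell\to\infty$. Thus the Bayes error for estimating $Z$ from $\boldsymbol X$ tends to $1/2$.

For $V$, sum $\prod_if(y_i)$ over the blocks. The sum has mean $0$ if $Z=0$ and mean $Na^\ell$ if $Z=1$. Since $|f|\le1$, its variance is at most $2Na^\ell$ in both cases. Comparing it with $Na^\ell/2$ estimates $Z$ with error at most $\kappa=8/(Na^\ell)$, and $\kappa\to0$.

Let $\tau$ be the Bayes estimate of $Z$ from the parameters themselves. It also errs with probability at most $\kappa$. Replacing the target $Z$ by $\tau$ changes either Bayes error by at most $\kappa$. Taking $\ell$ large completes the proof. ∎

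It is not enough that $I(P,W)\ge I(P,V)$ for every prior. Some erasure channels satisfy this against a binary symmetric channel without being less noisy [16], and Theorem 4 applies to them.

The two theorems give an exchange rate between any two observations. Let $k^*$ be the least $k\ge1$ with $\eta(W^k,V)\le1$. Let $K(\epsilon)$ be the least $k\ge1$ such that
$$r\big(Q,(W^k)^{\otimes n}\big)\le(1+\epsilon)\,r(Q,V^{\otimes n})$$
for all $n$, all priors $Q$, and all categorization losses on $\Theta^n$. Either number is infinite if no such $k$ exists. Applying Theorem 4 to $W^k$ for $k<k^*$, and Theorem 3 to $W^{k^*}$, we obtain

$$k^*\le K(\epsilon)\le\lceil3/\epsilon\rceil k^*,\qquad\text{and}\qquad K(\epsilon)=k^*\ \text{ for }\epsilon\ge1.\tag{14}$$

Theorem 3 does not cover adaptive selection of features, and (13) is uninformative for losses of large width. Such a loss arises from the criterion of [1], the probability that the average loss in $n$ problems exceeds a prescribed level. Our last theorem treats both cases.

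*Theorem 5:*

a) Let a finite family of features satisfy $\eta(W_j,V_j)\le1$ and $|\mathcal Y_j|\le m$, and let $0<\epsilon\le1/2$. Consider any procedure that acts after $n$ adaptively chosen looks at the $V_j$. There is a sequential procedure using only the $W_j$ which, for every $\theta$, takes on average at most
$$150\,mn^{3/2}/\epsilon$$
looks and reproduces the distribution of the action within total variation distance $\epsilon$. In particular, it reproduces the risk within $\epsilon$ for every loss in $[0,1]$.

b) Let $m\ge2$, let $n$ be odd, and let $0<\epsilon\le1/100$. There are a decision problem with losses in $\{0,1\}$ and a pair with $\eta(W,V)\le1$ and $|\mathcal Y|=m$ having the following property. In $n$ independent repetitions of the problem, one look at $V$ per repetition achieves
$$\Pr[\text{average loss}>\tfrac12]\le\tfrac12-2\epsilon.$$
Every sequential procedure using $W$ that makes this probability at most $\frac12-\epsilon$ takes on average at least
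$$10^{-4}(m-1)n^{3/2}/\epsilon$$
looks.

*Proof:* For a), run the given procedure, answering each requested look by Lemma 3 with $\gamma=\epsilon/\sqrt n$. This gives the stated expected cost. Inequality (8) holds conditionally on every past. By induction, the Bhattacharyya coefficient $\beta$ between the true and simulated records is at least $(1-\gamma^2)^{n/2}$. Their total variation distance is at most $\sqrt{1-\beta^2}\le\gamma\sqrt n=\epsilon$.

For b), put
$$d=m-1,\qquad\delta=24\epsilon/\sqrt n,\qquad b=16\delta^2/d,$$
so that $\delta<1/4$ and $b<1$. Let $\theta=(\theta_0,\dots,\theta_d)$ be uniform on $\{\pm1\}^m$. The actions are $0,\dots,d$, and $\rho(\theta,\alpha)=\mathbf 1\{\theta_\alpha=-1\}$. Define
$$V(i|\theta)=\frac{1+\delta\theta_i}{2d},\qquad1\le i\le d,$$
and give the remaining probability to the symbol $0$. A look at $W$ consists of independent bits $X_1,\dots,X_d$. The bit $X_i$ equals one with probability $b$ if $\theta_i=-1$, and is zero if $\theta_i=1$.

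We first verify that $W$ is less noisy than $V$. Given $f$, we may assume $f(0)=0$. Put
$$g=\sum_{i=1}^df(i)\Big(\frac{1+\delta}{2d}-\frac{\delta X_i}{db}\Big).$$
Then $E_\theta g=E_\theta f$. Since $(E_\theta f)^2\le(1-V(0|\theta))E_\theta f^2$, we have
$$\operatorname{Var}_\theta g\le\frac{1}{16d}\sum_if(i)^2\le\frac{(1-\delta)^2}{4d}\sum_if(i)^2\le V(0|\theta)E_\theta f^2\le\operatorname{Var}_\theta f.$$
Theorem 1 gives $\eta(W,V)\le1$.

Let $Z_t$ be the coordinate of the parameter selected in repetition $t$. The probability that the average loss exceeds $1/2$ is

$$\tfrac12\big(1-E\operatorname{sgn}(Z_1+\dots+Z_n)\big).\tag{15}$$

With $V$ and the rule $\alpha=Y$, the $Z_t$ are independent with mean $\delta/2$. For independent signs of mean $\mu$ with $n\mu^2\le1$,
$$\frac{d}{d\mu}E\operatorname{sgn}\Big(\sum_tZ_t\Big)=n\binom{n-1}{(n-1)/2}2^{1-n}(1-\mu^2)^{(n-1)/2}\ge\frac{n}{2\sqrt{2n}}\ge\frac{\sqrt n}{3}.$$
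Integration from $0$ to $\delta/2$ shows that (15) is at most $\frac12-2\epsilon$.

Now consider a procedure using $W$ with finite expected cost. Let it take $N_t$ looks in repetition $t$, and put $N=\sum_tN_t$. Given its complete record, all coordinates of the parameters are independent. Coordinate $0$ has posterior mean $0$, and a coordinate whose bit has ever been one has posterior mean $-1$. Any other coordinate of repetition $t$ has posterior mean
$$\frac{1-(1-b)^{N_t}}{1+(1-b)^{N_t}}\le bN_t.$$
Conditionally on the record, the $Z_t$ are therefore dominated by independent signs that are forced to $+1$ with probability $\min\{1,bN_t\}$ and are otherwise fair.

Suppose that $j$ signs are forced, and let $\Sigma$ be the sum of the other $n-j$. By symmetry and parity, $E\operatorname{sgn}(j+\Sigma)=\Pr[|\Sigma|<j]$. This event contains at most $j$ values of $\Sigma$, each of probability at most $(n-j+1)^{-1/2}$. Its probability is thus at most $2j/\sqrt n$ when $j\le n/2$, and the same bound is trivial when $j>n/2$.

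Averaging shows that (15) is at least $\frac12-b\,EN/\sqrt n$. For it to be at most $\frac12-\epsilon$, we need
$$EN\ge\frac{\epsilon\sqrt n}{b}=\frac{dn^{3/2}}{9216\,\epsilon}.\qquad∎$$

In this example $w(\rho)=d$. Taking $n=1$ and $\epsilon=\min\{1/100,\,d/(9216k)\}$ gives
$$r(P,W^k)-r(P,V)\ge2\epsilon-bk\ge10^{-4}\min\{1,\,w(\rho)/k\}.$$
So the width in (13) is also necessary when $\eta=1$.

For the particular pair of an erasure channel and a binary symmetric channel, the overhead $\sqrt n$ in Theorem 5 is essentially the square-root loss known from composition theorems in randomized query complexity [17], [18]. Theorem 5 shows that no less noisy pair with binary $V$ requires a larger order, and it identifies the dependence on $m$ and $\epsilon$.

## IV. Conclusion

We have compared two given finite observations by mutual information and found what the comparison guarantees about risk. The less noisy relation is exactly the condition under which one observation can replace the other in all compound categorization problems with a bounded increase in the ratio of error probabilities. With $k$ conditionally independent looks per feature, that ratio is at most $1+3/k$. For arbitrary losses in $[0,1]$ and adaptive designs, the worst-case cost is of order $m\sqrt n/\epsilon$ looks per feature. The numerical constants have not been optimized, and we do not claim that the rules of Theorem 3 can be computed efficiently when the number of features is large.
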